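# The Causal Effect Error after a Type-II Error Can Be Read Off from Gram Determinants: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornia and Mooij showed that one undetected conditional dependence can make the error in an estimated causal effect arbitrarily large. Their main theorem concerns a linear model with three observed variables and a hidden confounder. It expresses all causal strengths through the observed covariance matrix, two noise variances and two signs, and it was obtained by solving six coupled polynomial equations. We give a proof that avoids this elimination. Subtracting from a variable its own noise term turns each radicand in the solution into the determinant of a diagonal matrix. What remains is a linear system in two unknowns. The argument is reversible, so it also shows that every admissible choice of variances and signs is realized by a model.

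## Introduction

The LCD algorithm of Cooper [2] infers a causal relation among three variables from background knowledge, two dependences and one conditional independence. With finitely many samples, a weak conditional dependence may be mistaken for that independence. Robins *et al.* [3] proved that causal inference of this kind is not uniformly consistent. Cornia and Mooij [1] made the failure explicit by describing the models, on a fixed graph, that produce a given covariance matrix. Their Theorem 2.1 and Corollary 2.1 are the subject of this note.

We know of no other proof of their full statement, but two lines of work come close. Bucur *et al.* [4] recover the parameters of such models from rescaled confounding coefficients by a Cholesky decomposition. The formula for the causal effect itself is a form of the omitted variable bias formula, which goes back to Cochran [5]. Versions in terms of partial correlations are given by Hosman *et al.* [6], Cinelli and Hazlett [7], and Freidling and Zhao [8].

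In this work, we find the two confounding strengths first, each from an equation containing no other causal strength. The tools are classical: taking covariances with a structural equation, as in Wright's path analysis [9], and row and column operations on Gram determinants. Minors of covariance matrices in linear models are studied in much greater generality by Sullivant *et al.* [10]. Our contribution is only the short derivation, which relies on none of the results cited above.

Section 1 defines the model and the estimation error. Section 2 proves the theorem and its corollary, corrects two small points in the original statement, and compares the proof with the earlier approaches. Section 3 concludes.

## 1 Problem setting

### 1.1 The LCD estimator

Suppose that neither $X_2$ nor $X_3$ causes $X_1$, and that tests report

$$X_1\not\perp\!\!\!\perp X_2,\qquad X_2\not\perp\!\!\!\perp X_3,\qquad X_1\perp\!\!\!\perp X_3\mid X_2 .$$

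Assuming acyclicity, faithfulness and no selection bias, LCD concludes that $X_2$ is an unconfounded cause of $X_3$. In the linear-Gaussian case, the effect is then estimated by $\Sigma_{23}/\Sigma_{22}$, where $\Sigma$ is the covariance matrix of $(X_1,X_2,X_3)$.

### 1.2 The model behind a type II error

If the last test accepts independence wrongly, the data may instead come from the following model [1, Definition 1.3].

**Definition 1.1. (Confounded model)** The observed variables $X_1,X_2,X_3$ and the hidden variable $X_4$ satisfy

$$\begin{aligned}
X_1&=E_1,\qquad X_4=E_4,\\
X_2&=\alpha_{12}X_1+\alpha_{42}X_4+E_2,\\
X_3&=\alpha_{13}X_1+\alpha_{23}X_2+\alpha_{43}X_4+E_3,
\end{aligned}\tag{1}$$

with independent $E_i\sim\mathcal N(0,\delta_i^2)$, where $\delta_1,\delta_2>0$, $\delta_3\ge0$ and $\delta_4=1$. We write $A=(\alpha_{ij})$ for the matrix of causal strengths, whose other entries are zero, and $\Delta=\operatorname{diag}(\delta_i^2)$. The covariance matrix of $(X_1,X_2,X_3)$ is denoted by $\Phi(A,\Delta)$.

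The normalization $\delta_4=1$, also made in [1], loses nothing, because the scale of $X_4$ can be absorbed into $\alpha_{42}$ and $\alpha_{43}$. The dependence and faithfulness assumptions of [1] are not needed for the theorem, and we return to them in Remark 2.2.

Since $\mathbb E(X_3\mid do(X_2=x))=\alpha_{23}x$, the error of the LCD estimator is

$$g=\frac{\Sigma_{23}}{\Sigma_{22}}-\alpha_{23}.\tag{2}$$

## 2 Recovery of the causal strengths from the observed covariance matrix

For a symmetric $3\times3$ matrix $\Sigma$ we use the notation of [1]:

$$m=\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2,\qquad
\vartheta=\Sigma_{13}\Sigma_{22}-\Sigma_{12}\Sigma_{23},\qquad
\gamma=\Sigma_{11}\Sigma_{23}-\Sigma_{12}\Sigma_{13}.\tag{3}$$

The idea is to describe $\Phi$ through the minors $m$ and $\det\Sigma$ in place of the entries $\Sigma_{22}$ and $\Sigma_{33}$.

**Proposition 2.1.** *$\Phi(A,\Delta)$ is the unique symmetric matrix $\Sigma$ such that*

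$$\Sigma_{11}=\delta_1^2,\qquad \Sigma_{12}=\alpha_{12}\Sigma_{11},\tag{4}$$

$$m-\Sigma_{11}\delta_2^2=\Sigma_{11}\alpha_{42}^2,\tag{5}$$

$$\Sigma_{13}=\alpha_{13}\Sigma_{11}+\alpha_{23}\Sigma_{12},\tag{6}$$

$$\Sigma_{23}=\alpha_{13}\Sigma_{12}+\alpha_{23}\Sigma_{22}+\alpha_{42}\alpha_{43},\tag{7}$$

$$\det\Sigma-m\delta_3^2=\Sigma_{11}\delta_2^2\alpha_{43}^2.\tag{8}$$

*In particular, $\Sigma_{11}>0$, $m>0$ and $\det\Sigma\ge0$.*

*Proof.* Taking covariances of (1) with $X_1$ gives (4) and (6). Taking the covariance of its last line with $X_2$ gives (7), since $\operatorname{Cov}(X_2,X_4)=\alpha_{42}$.

Let $G(U_1,\dots,U_k)$ be the determinant of the covariance matrix of $U_1,\dots,U_k$. By row and column operations, adding a multiple of one argument to another leaves $G$ unchanged, and multiplying an argument by $c$ multiplies $G$ by $c^2$.

The noise $E_3$ is uncorrelated with $X_1$, $X_2$ and $X_3-E_3$. Replacing $X_3$ by $X_3-E_3$ therefore changes $\Sigma$ only by subtracting $\delta_3^2$ from the entry $\Sigma_{33}$, whose cofactor is $m$. Using the equations for $X_3$ and then $X_2$, we get

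$$\det\Sigma-m\delta_3^2=G(X_1,X_2,X_3-E_3)=\alpha_{43}^2\,G(X_1,X_2,X_4)=\alpha_{43}^2\,G(X_1,E_2,X_4).\tag{9}$$

The last covariance matrix is $\operatorname{diag}(\Sigma_{11},\delta_2^2,1)$, which proves (8). The same step for the pair $(X_1,X_2)$ proves (5):

$$m-\Sigma_{11}\delta_2^2=G(X_1,X_2-E_2)=\alpha_{42}^2\,G(X_1,X_4)=\Sigma_{11}\alpha_{42}^2 .$$

The three inequalities follow from (4), (5) and (8). For uniqueness, read the equations in order. They determine $\Sigma_{11},\Sigma_{12},\Sigma_{22},\Sigma_{13},\Sigma_{23},\Sigma_{33}$ in turn, because each new entry occurs linearly with the nonzero coefficient $1$, $\Sigma_{11}$ or $m$. $\square$

We can now read off the theorem of Cornia and Mooij together with its converse.

**Theorem 2.1.** *Let $\Sigma$ be symmetric with $\Sigma_{11}>0$, $m>0$ and $\det\Sigma\ge0$, and let*

$$D(\Sigma)=(0,\,m/\Sigma_{11}]\times[0,\,\det\Sigma/m].$$

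*For $(\delta_2^2,\delta_3^2)\in D(\Sigma)$ and $s_1,s_2\in\{-1,+1\}$, put*

$$r=\frac{\sqrt{\det\Sigma-m\delta_3^2}\,\sqrt{m-\Sigma_{11}\delta_2^2}}{m\,\delta_2},$$

*and define $\Psi(\Sigma,\delta_2^2,\delta_3^2,s_1,s_2)$ to be the matrix of causal strengths*

$$\alpha_{12}=\frac{\Sigma_{12}}{\Sigma_{11}},\tag{10}$$

$$\alpha_{42}=s_1\sqrt{\frac{m}{\Sigma_{11}}-\delta_2^2},\qquad
\alpha_{43}=s_2\sqrt{\frac{\det\Sigma-m\delta_3^2}{\Sigma_{11}\delta_2^2}},\tag{11}$$

$$\alpha_{13}=\frac{\vartheta}{m}+s_1s_2\frac{\Sigma_{12}}{\Sigma_{11}}\,r,\qquad
\alpha_{23}=\frac{\gamma}{m}-s_1s_2\,r.\tag{12}$$

*Then $\Phi(A,\Delta)=\Sigma$ if and only if $\delta_1^2=\Sigma_{11}$, $(\delta_2^2,\delta_3^2)\in D(\Sigma)$, and $A=\Psi(\Sigma,\delta_2^2,\delta_3^2,s_1,s_2)$ for some signs $s_1,s_2$. In particular, every model in Definition 1.1 satisfies*

$$\Psi\big(\Phi(A,\Delta),\delta_2^2,\delta_3^2,s_1,s_2\big)=A,$$

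*where $s_1,s_2$ are the signs of $\alpha_{42},\alpha_{43}$ (either sign may be used for a zero).*

*Proof.* By Proposition 2.1, it suffices to rewrite (4)–(8) in equivalent form. Equations (4) say that $\delta_1^2=\Sigma_{11}$ and that (10) holds. Equations (5) and (8) say that $(\delta_2^2,\delta_3^2)\in D(\Sigma)$ and that (11) holds, with $s_1,s_2$ the signs of $\alpha_{42},\alpha_{43}$. Equations (6) and (7) form a linear system for $(\alpha_{13},\alpha_{23})$ with determinant $m>0$. By Cramer's rule, they say that

$$\alpha_{13}=\frac{\vartheta+\Sigma_{12}\,\alpha_{42}\alpha_{43}}{m},\qquad
\alpha_{23}=\frac{\gamma-\Sigma_{11}\,\alpha_{42}\alpha_{43}}{m}.\tag{13}$$

This is (12), because (11) gives $\alpha_{42}\alpha_{43}=s_1s_2\,mr/\Sigma_{11}$. $\square$

The statement in [1] also records that $\eta=\Sigma_{11}\Sigma_{33}-\Sigma_{13}^2$ and $\omega=\Sigma_{22}\Sigma_{33}-\Sigma_{23}^2$ are positive. These are principal minors of the covariance matrix, which by (8) is positive definite except in the degenerate case $\delta_3=\alpha_{43}=0$.

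**Corollary 2.1.** *Let $\Sigma$ be positive definite. On the models with $\Phi(A,\Delta)=\Sigma$, the estimation error is*

$$g=\frac{\vartheta\,\Sigma_{12}}{m\,\Sigma_{22}}+s_1s_2\,r.\tag{14}$$

*For fixed $\delta_2^2\in(0,m/\Sigma_{11}]$, the values of $\alpha_{23}$ form exactly the interval $[b_-,b_+]$, where*

$$b_\pm=\frac{\gamma}{m}\pm\frac{\sqrt{\det\Sigma}}{m}\sqrt{\frac{m}{\delta_2^2}-\Sigma_{11}}.\tag{15}$$

*Its length has negative derivative with respect to $\delta_2^2$ on $(0,m/\Sigma_{11})$. The error $g$ takes every real value, and for fixed $\delta_3^2<\det\Sigma/m$,*

$$|g|\sim\frac{\sqrt{\det\Sigma/m-\delta_3^2}}{\delta_2}\qquad\text{as }\delta_2\to0.\tag{16}$$

*Proof.* By (3), $m\Sigma_{23}=\gamma\Sigma_{22}+\vartheta\Sigma_{12}$. Substituting this and (12) into (2) gives (14).

By Theorem 2.1, every point of $D(\Sigma)$ and every pair of signs yields a model. As $\delta_3^2$ decreases from $\det\Sigma/m$ to $0$, the quantity $r$ moves continuously and monotonically from $0$ to $(b_+-b_-)/2$. Hence $\alpha_{23}$ fills $[b_-,b_+]$.

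The expression $m/\delta_2^2-\Sigma_{11}$ has negative derivative in $\delta_2^2$, and so does its square root wherever it is positive. It tends to infinity as $\delta_2\to0$, so the intervals exhaust $\mathbb R$. Finally, $\delta_2r\to\sqrt{\det\Sigma/m-\delta_3^2}$, which gives (16). $\square$

**Remark 2.1. (Two corrections to the original statement)** First, in the text of [1] that we used, the formula for $\alpha_{13}$, numbered (17) there, has the denominator $m\sqrt{\delta_2^2\Sigma_{11}}$. It should be $m\sqrt{\delta_2^2}\,\Sigma_{11}$, as in (12). To see this, set all five causal strengths equal to $1$, with $\delta_1^2=4$ and $\delta_2^2=\delta_3^2=1$. Then

$$\Sigma=\begin{pmatrix}4&4&8\\4&6&11\\8&11&22\end{pmatrix},\qquad m=8,\quad\vartheta=4,\quad\det\Sigma=12,\quad r=\tfrac12 .$$

Formula (12) returns $\alpha_{13}=1$, whereas the other denominator gives $3/2$.

Second, the rectangle in [1] includes the edge $\delta_2^2=0$, on which its formulas are undefined. No map can recover $A$ there. On that edge $X_2-\alpha_{12}X_1-\alpha_{42}X_4=0$, so the substitution

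$$(\alpha_{13},\alpha_{23},\alpha_{43})\mapsto(\alpha_{13}-t\alpha_{12},\ \alpha_{23}+t,\ \alpha_{43}-t\alpha_{42})$$

changes neither $\Sigma$ nor $\Delta$. If $\alpha_{43}\ne0$ and $t$ is small, it also preserves both signs.

**Remark 2.2. (Faithfulness)** In [1], faithfulness means that the observed distribution has only the conditional independences implied by the graph. Fix a positive definite $\Sigma$ whose correlations and partial correlations are all nonzero, with $\rho_{13\cdot2}$ as small as desired. The observed distribution then has no conditional independences, so every model producing it is faithful in this sense.

For fixed $\delta_3^2\in(0,\det\Sigma/m)$ and small $\delta_2$, these models also contain all five edges. Indeed, $\alpha_{12}\neq0$ is constant, $\alpha_{42}^2\to m/\Sigma_{11}$, and $|\alpha_{13}|,|\alpha_{23}|,|\alpha_{43}|$ grow like $1/\delta_2$. Thus the divergence (16) occurs under all the assumptions of [1].

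**Remark 2.3. (Instrumental variable estimator)** If $\Sigma_{12}\ne0$, then (6) and (12) give

$$\frac{\Sigma_{13}}{\Sigma_{12}}-\alpha_{23}=\frac{\vartheta\,\Sigma_{11}}{m\,\Sigma_{12}}+s_1s_2\,r.$$

The error of the instrumental variable estimator therefore differs from $g$ by a function of $\Sigma$ alone, and it also satisfies (16).

**Remark 2.4. (Comparison with earlier arguments)** The simplification comes from (9), which isolates $\alpha_{43}$ before $\alpha_{23}$ is known.

- **Direct elimination.** The proof in [1] computes all six entries of $\Sigma$ from $(I-A)^{-1}$. Its equation for $\Sigma_{33}$ is quadratic in both $\alpha_{23}$ and $\alpha_{43}$, and is coupled to the equation for $\Sigma_{23}$. The printed proof lists four auxiliary identities and leaves the elimination to the reader. Two of these are equivalent to (13). We need neither the other two nor the elimination, and we never compute $\Sigma_{33}$ or expand a $3\times3$ determinant.

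- **Omitted variable bias.** The formula in [8, Proposition 1] expresses $\alpha_{23}-\gamma/m$ through two partial correlations with $X_4$ and two residual variances. The proof of the corresponding formula in [6] uses successive projections and an identity among four residual variances. To reach Theorem 2.1 this way, one must then translate the four ingredients into $\Sigma,\delta_2^2,\delta_3^2$ and find the other causal strengths. Our proof introduces none of these intermediate quantities.

- **Cholesky decomposition.** The procedure in [4] covers more general models. Here its free parameters would be $\alpha_{42}/\delta_2$ and $\alpha_{43}/\delta_3$. Obtaining (10)–(12) from it requires a symbolic factorization followed by a change of parameters to $(\delta_2^2,\delta_3^2,s_1,s_2)$. Equations (5) and (8) are already in the required parameters.

## 3 Conclusions and future work

The theorem of Cornia and Mooij follows from one determinant manipulation, used twice, and Cramer's rule in two unknowns. Only second moments enter, so the proof holds for any centered, uncorrelated noise terms with the stated variances.

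The proof also explains the singularity. By (8), fixing $\Sigma$ and $\delta_3^2<\det\Sigma/m$ fixes the product $\delta_2|\alpha_{43}|$ at a positive value. As the noise in $X_2$ shrinks, the effect of the confounder on $X_3$ must grow like $1/\delta_2$, and (13) passes this growth on to the causal effect.

Two directions seem worth pursuing:

- **More observed variables.** Suppose that $X_k=\sum_{j<k}\alpha_{jk}X_j+c_kH+E_k$, with one hidden variable $H$ of unit variance, independent of the noise terms. Let $d_k=G(X_1,\dots,X_k)$ and $d_0=1$. The steps in (9) give
$$d_k-\delta_k^2d_{k-1}=c_k^2\,G(E_1,\dots,E_{k-1},H)=c_k^2\,\delta_1^2\cdots\delta_{k-1}^2 .$$
One could use this identity to study which missing edges keep a causal effect bounded.

- **Several confounders.** With more than one hidden variable, the same differences of minors need no longer be single squares. It would be useful to know when they still yield an explicit parametrization.
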